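# The oblivious β-assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(S,T,E)$ be a bipartite graph with a set $S$ of $n$ jobs and a set $T$ of workers. A β-assignment gives each job to one adjacent worker. Suppose the jobs to be performed form an unknown member of a known family of *scenarios*. The oblivious β-assignment problem is to find one β-assignment whose maximum load in every scenario is within the least possible factor of the optimum for that scenario. This paper solves the problem for scenarios defined by thresholds on $d$ attributes of the jobs. The worst-case factor tends to $e$ for $d=1$, is $\Theta(n^{1/3})$ for $d=2,3$, and is $\Theta(n^{1/2})$ for $d\ge 4$. More generally, consider any class of families closed under deleting and duplicating jobs. Its worst-case factor is either $O(\log n)$ or $\Omega(n^{1/3})$. If the largest eigenvalue of an overlap graph of $m$ scenarios grows as $\Theta(m^\gamma)$ with $\gamma>0$, then the factor is $\Theta(n^{\gamma/(1+\gamma)})$.

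*Keywords:* Assignment; Scenario; Threshold; Duality; Spectral radius

## 1. Introduction

Chang and Ho [6] studied the following problem. A bipartite graph $G=(S,T,E)$ records which workers $j\in T$ are qualified for which jobs $i\in S$. There are $n$ jobs, and each has at least one qualified worker. A *β-assignment* is a set $X\subseteq E$ containing exactly one edge at each job. Its maximum load is $\beta(X)=\max_{j\in T}\deg_X(j)$, and the least possible maximum load is $\beta(G)$.

Their Algorithm Cardinality takes the jobs one at a time and holds an optimal β-assignment of the jobs taken so far. It thus solves the problem for every initial segment of the jobs, but with different assignments for different segments. This suggests a question. How well can a *single* assignment serve all the segments? And what happens if the jobs are selected by several thresholds instead of one?

For $A\subseteq S$, let $\beta(A)$ be the least maximum load when only the jobs of $A$ are assigned, and let $X[A]$ be the set of edges of $X$ at these jobs. Let $\mathcal F$ be a nonempty family of nonempty subsets of $S$, called *scenarios*. The *oblivious β-assignment problem* is to find a β-assignment $X$ which minimizes the *ratio*

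$$r(X)=\max_{A\in\mathcal F}\frac{\beta(X[A])}{\beta(A)}.$$

The minimum is denoted by $r(G,\mathcal F)$. In the *$d$-threshold problem*, every job $i$ has a vector $a_i\in\mathbb R^d$ of attributes, such as its date and its priority. The scenarios are the nonempty sets $\{i:a_i\le p\}$ for $p\in\mathbb R^d$, where vectors are compared coordinatewise. Let $\rho_d(n)$ be the largest value of $r(G,\mathcal F)$ over all $d$-threshold problems with at most $n$ jobs.

Konrad and Rosén [11] treated the family of all subsets of $S$, under the name of semi-matching skeletons, and showed that the worst ratio is $\Theta(\sqrt n)$. A similar lower bound occurs in oblivious routing [1]. For initial segments, any on-line algorithm produces a single assignment. The best on-line ratio is logarithmic in general [2], and is $e$, up to an additive constant in the load, when the neighborhoods of the jobs are nested [3]. Exact optimality on all segments can require $\Omega(n^{3/2})$ reassignments, even if the future is known [4]. Madarasi [13] studied maximum weight assignments under prescribed degree bounds in several subgraphs.

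This paper proves that

$$\rho_1(n)<e,\qquad \lim_{n\to\infty}\rho_1(n)=e,\qquad \rho_2(n),\ \rho_3(n)=\Theta(n^{1/3}),\qquad \rho_d(n)=\Theta(n^{1/2})\ \text{ for } d\ge4 .$$

The upper bound for $d\ge4$ is that of [11]. The main work is the upper bound for $d=2,3$. It follows from a general result, which bounds the ratio in terms of the spectral radius of the graphs describing how scenarios overlap. For classes of families closed under deleting and duplicating jobs, this bound is tight up to a constant whenever the spectral radius grows as a positive power of the number of scenarios. In such a class the worst ratio is always either $O(\log n)$ or $\Omega(n^{1/3})$.

## 2. The oblivious β-assignment problem for chains

With one threshold the scenarios form a chain $A_1\subset\dots\subset A_q$. Jobs outside $A_q$ may be assigned arbitrarily, so assume that $A_q=S$. Let $s(i)$ be the least index $s$ with $i\in A_s$.

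Form a network with a source, a sink, a node for each job, and a node $(j,s)$ for each worker $j$ and index $s$. Its arcs are as follows.

- The source is joined to each job by an arc of capacity one.
- For each $(i,j)\in E$, job $i$ is joined to $(j,s(i))$ by an arc of capacity one.
- The node $(j,s)$ is joined to $(j,s+1)$, or to the sink if $s=q$, by an arc of capacity $\lceil e\beta(A_s)\rceil-1$.

The flow on the arc leaving $(j,s)$ is the load that worker $j$ receives from $A_s$.

> **Algorithm Chain**
>
> **Input:** A bipartite graph $G$ and a chain $A_1\subset\dots\subset A_q=S$.
>
> **Output:** A β-assignment $X$ with $r(X)<e$.
>
> 1. Obtain all $\beta(A_s)$ by running Algorithm Cardinality of [6], taking the jobs in order of $s(i)$.
> 2. Find an integral maximum flow in the network.
> 3. Output the edges of $G$ whose arcs carry flow.

The algorithm is verified by exhibiting a fractional flow. The averaging below is the randomized doubling method known from on-line bidding [7].

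**Theorem 2.1.** *Algorithm Chain finds a β-assignment $X$ with $r(X)<e$.*

**Proof.** For real $z\ge1$, let $X_z$ be a fixed optimal assignment of the largest scenario $A$ with $\beta(A)\le z$. Let $X_z=\emptyset$ if there is no such scenario. Put $b_i=\beta(A_{s(i)})$. Job $i$ is assigned by $X_z$ whenever $z\ge b_i$. Define

$$x_{ij}=\int_{b_i}^{eb_i}\mathbf 1[(i,j)\in X_z]\,\frac{dz}{z}.$$

Then $\sum_jx_{ij}=1$ for every job $i$. Since $1\le b_i\le\beta(A_s)$ for $i\in A_s$,

$$\sum_{i\in A_s}x_{ij}\le\int_1^{e\beta(A_s)}\deg_{X_z}(j)\,\frac{dz}{z}\le e\beta(A_s)-1 .$$

Hence the network has a flow of value $n$, and so it has an integral one. The resulting assignment satisfies $\beta(X[A_s])\le\lceil e\beta(A_s)\rceil-1<e\beta(A_s)$ for all $s$. □

The matching lower bound uses a harmonic example of the kind familiar from on-line lower bounds [3,9].

**Theorem 2.2.** *For every $c<e$ there are a graph $G$ and a chain $\mathcal F$ with $r(G,\mathcal F)>c$.*

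**Proof.** Let $T=\{1,\dots,m\}$, $M=m!$ and $H_t=\sum_{s=1}^t1/s$. For $1\le s\le m$, take a batch of $M/s$ jobs adjacent to the workers $1,\dots,s$. Let the scenario $B_s$ consist of the batches $s,\dots,m$. The min-max formula

$$\beta(A)=\max_{\emptyset\ne A'\subseteq A}\lceil |A'|/|N_G(A')|\rceil$$

of [6, Corollary 2.4] gives $\beta(B_s)=\max_{s\le t\le m}\lceil M(H_t-H_{s-1})/t\rceil$. Thus $\beta(B_1)\le M$. For $s\ge2$,

$$H_t-H_{s-1}\le\ln\frac t{s-1}\le\frac{t}{e(s-1)},\qquad\text{so}\qquad \beta(B_s)\le\frac M{e(s-1)}+1 .$$

All neighbors of worker $s$ lie in $B_s$, so its whole load in a β-assignment $X$ is at most $r(X)\beta(B_s)$. Summing over the workers gives $MH_m\le r(X)(2M+MH_m/e)$. Therefore $r(X)\ge H_m/(2+H_m/e)$, which tends to $e$. □

## 3. The oblivious β-assignment problem for general families

Let $L=(A_1,\dots,A_m)$ be a list of scenarios, with repetitions allowed. Its *overlap graph* $D(L)$ has vertices $1,\dots,m$. Distinct vertices $v,w$ are adjacent if some job lies in $A_v$ and $A_w$ and in no other entry of the list. Such a job is a *witness* of the edge $vw$. In geometry this graph is often called the Delaunay graph.

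The largest adjacency eigenvalue of a graph $H$ is denoted by $\lambda(H)$. We use the standard facts that $\lambda(H)$ is at most the maximum degree, that $\lambda(H)^2\le2|E(H)|$, and that

$$2\sum_{vw\in E(H)}f_vf_w\le\lambda(H)\sum_vf_v^2 \tag{1}$$

for all real vectors $f$, with equality for some nonnegative unit vector.

A *blow-up* of $(S,\mathcal F)$ replaces each job by any number of copies, possibly zero. A copy lies in the same scenarios as its original, and scenarios that become empty are discarded.

**Lemma 3.1.** *Let $H$ be a subgraph of an overlap graph of $\mathcal F$, with $m$ vertices and at least one edge.*

(a) *For any positive integers $f_v$, there are a blow-up $\mathcal F'$ with $\sum_{vw\in E(H)}f_vf_w$ jobs and a graph $G'$ on these jobs such that*

$$r(G',\mathcal F')\ge\frac{\sum_{vw\in E(H)}f_vf_w}{\sum_vf_v^2}.$$

(b) *The integers can be chosen so that there are at most $2m\lambda(H)$ jobs and $r(G',\mathcal F')\ge\lambda(H)/8$.*

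**Proof.** (a) Take disjoint sets $T_v$ of $f_v$ workers. For each edge $vw$ of $H$, take $f_vf_w$ copies of one witness and join them to $T_v\cup T_w$. Delete all other jobs.

The scenario $A_v$ now consists of the jobs of the edges at $v$. Spreading the jobs of each such edge $vw$ evenly over $T_w$ shows that $\beta(A_v)\le f_v$. All neighbors of a worker of $T_v$ lie in $A_v$, so its whole load in a β-assignment $X$ is at most $r(X)f_v$. Summing over the workers proves (a).

(b) Let $z$ be a nonnegative unit vector attaining equality in (1), and put $f_v=\lfloor\sqrt m\,z_v\rfloor+1$. Then $\sum_vf_v^2\le4m$ and $\sum_{vw}f_vf_w\ge m\lambda(H)/2$. By (1), also $\sum_{vw}f_vf_w\le2m\lambda(H)$. □

The rest of this section shows that these examples are essentially the worst ones. Write $k_A=\beta(A)$, so that $1\le k_A\le n$. The linear programming relaxation of the oblivious problem is:

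$$\begin{aligned}\text{Minimize }\ &c\\ \text{subject to }\ &\textstyle\sum_jx_{ij}=1&&\text{for all }i\in S,\\ &\textstyle\sum_{i\in A}x_{ij}\le c\,k_A&&\text{for all }A\in\mathcal F,\ j\in T,\\ &x_{ij}\ge0&&\text{for all }(i,j)\in E,\end{aligned}$$

where $x_{ij}=0$ for $(i,j)\notin E$. Let $c^*$ be its optimal value.

> **Algorithm Scenario**
>
> **Input:** A bipartite graph $G$ and a family $\mathcal F$.
>
> **Output:** A β-assignment $X$.
>
> 1. Compute all $k_A$ and an optimal solution $x$ of the relaxation.
> 2. Independently for each job $i$, put one edge $(i,j)$ into $X$, chosen with probability $x_{ij}$.

Step 2 is the randomized rounding of [14]. The running time is polynomial in the sizes of $G$ and $\mathcal F$.

**Lemma 3.2.** *With probability at least $1/2$, Algorithm Scenario finds $X$ with*

$$r(X)\le2e\,c^*+\log_2(2n|\mathcal F|).$$

**Proof.** Fix $A$ and $j$. Put $\mu=\sum_{i\in A}x_{ij}$ and $h=\lceil\max\{2ec^*k_A,\log_2(n|\mathcal F|)\}\rceil$. The probability that $j$ receives more than $h$ jobs of $A$ is at most

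$$\frac{\mu^{h+1}}{(h+1)!}\le\frac\mu2\Big(\frac{e\mu}h\Big)^h\le\frac\mu2\,2^{-h}\le\frac{\mu}{2n|\mathcal F|}.$$

For fixed $A$, the values of $\mu$ sum to $|A|\le n$ over the workers. Hence the total failure probability is at most $1/2$. If no failure occurs, division by $k_A\ge1$ gives the bound. □

It remains to bound $c^*$. The dual of the relaxation is:

$$\begin{aligned}\text{Maximize }\ &\textstyle\sum_{i\in S}u_i\\ \text{subject to }\ &\textstyle u_i\le\sum_{A\ni i}y_{Aj}&&\text{for all }(i,j)\in E,\\ &\textstyle\sum_{A,j}k_Ay_{Aj}=1,\\ &y_{Aj}\ge0&&\text{for all }A\in\mathcal F,\ j\in T.\end{aligned}$$

Fix an optimal dual solution and put $y_A=\sum_jy_{Aj}$. By linear programming duality, every β-assignment $X$ satisfies

$$c^*\le\sum_{(i,j)\in X}\ \sum_{A\ni i}y_{Aj},\qquad\text{and we have}\qquad\sum_Ak_Ay_A=1 . \tag{2}$$

We apply (2) to a random assignment. Scenarios are called at random times, and each job follows the optimal assignment of the first called scenario that contains it. Partitioning by a random order is a familiar device [5], and the way overlaps are counted follows the sampling idea of Clarkson and Shor [8]. The rates of the calls are chosen so that the cost becomes the quadratic form in (1).

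Give each scenario $A$ a finite *deadline* $\theta_A>0$, and call $A$ *alive* at time $t$ if $t\le\theta_A$. Let $L_t$ be a random list in which the scenarios alive at time $t$ have independent Poisson multiplicities with means $ty_A/k_A$. Write $k_v$ for the value of $k$ on entry $v$, and put

$$W_t=2\sum_{vw\in E(D(L_t))}k_vk_w,\qquad I(t)=\frac{\mathbb E\,W_t}{t^2}.$$

We need the Mecke formula [12, Chapter 4]. For a Poisson process $\Pi$ with finite intensity measure $\nu$, and $\phi\ge0$, it states that

$$\mathbb E\sum_{p\in\Pi}\phi(p,\Pi-p)=\int\mathbb E\,\phi(p,\Pi)\,\nu(dp).$$

Applying it twice gives the corresponding formula for ordered pairs of distinct points.

**Lemma 3.3.** *For any deadlines, $I(t)\le1$ for all $t>0$, and*

$$c^*\le\int_0^\infty I(t)\,dt+\sum_{i\in S}P_i,\qquad\text{where}\quad P_i=\sum_{A\ni i}y_A\exp\Big(-\sum_{B\ni i}\min\{\theta_A,\theta_B\}\frac{y_B}{k_B}\Big).$$

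**Proof.** Let $q_t(A,B)$ be the probability that some job of $A\cap B$ lies in no entry of $L_t$. This is the probability that two new entries $A$ and $B$, appended to $L_t$, are adjacent. The Mecke formula for pairs gives

$$I(t)=\frac1{t^2}\sum_{A,B\text{ alive}}\frac{ty_A}{k_A}\,\frac{ty_B}{k_B}\,k_Ak_B\,q_t(A,B)=\sum_{A,B\text{ alive}}y_Ay_B\,q_t(A,B). \tag{3}$$

The sums are over ordered pairs and include $A=B$. Since $\sum_Ay_A\le1$, it follows that $I(t)\le1$.

Independently for each scenario $B$, generate *calls* $(B,t)$ by a Poisson process of rate $y_B/k_B$ on $(0,\theta_B]$. The calls made before time $t$ to scenarios alive at time $t$ form a list distributed as $L_t$.

Fix an optimal assignment $X_B$ of each scenario $B$. Let $\tau_i$ be the time of the first call to a scenario containing job $i$. If that scenario is $B$, assign $i$ as in $X_B$. If there is no such call, put $\tau_i=\infty$ and assign $i$ to any neighbor. This defines a β-assignment $X$. The double sum in (2) has one term for each pair $(i,A)$ with $i\in A$. Call the term *late* if $\tau_i>\theta_A$, and *early* otherwise.

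A late term is at most $y_A$. The probability that $\tau_i>\theta_A$ is the exponential in the definition of $P_i$. So the late terms have expected sum at most $\sum_iP_i$.

Group the early terms according to $A$ and the call $(B,t)$ that assigned the job. In such a group $A$ is alive at time $t$. Its jobs are assigned by $X_B$, which gives at most $k_B$ jobs to each worker. Hence the sum of the group is at most

$$\sum_jk_By_{Aj}=k_By_A .$$

The group is empty unless some job of $A\cap B$ lies in no scenario called before time $t$. For fixed $t$, this event has probability at most $q_t(A,B)$, because ignoring calls to scenarios that are no longer alive only makes it more likely. By the Mecke formula, the early terms have expected sum at most

$$\int_0^\infty\sum_{A,B\text{ alive}}\frac{y_B}{k_B}\,k_By_A\,q_t(A,B)\,dt .$$

By (3), this equals $\int_0^\infty I(t)\,dt$. □

**Theorem 3.4.** *Let $G$ be any graph on the jobs of $\mathcal F$.*

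(a) *If $\lambda(D(L))\le\lambda$ for every list $L$ of scenarios, then $c^*\le2+2\lambda\ln n$.*

(b) *Let $a>0$ and $0<\gamma\le1$. If $\lambda(D(L))\le am^\gamma$ for every $m$ and every list $L$ of $m$ scenarios, then*

$$c^*\le(3+8/\gamma)\,(a\,n^\gamma)^{1/(1+\gamma)} .$$

**Proof.** Let $N_t$ be the length of $L_t$, and let $Q_t=\sum_vk_v^2$, summed over its entries. By (1) and (2),

$$W_t\le\lambda(D(L_t))\,Q_t,\qquad \mathbb E\,Q_t=t\sum_{A\text{ alive}}k_Ay_A\le t .$$

(a) Take $\theta_A=n^2$ for all $A$. Then $I(t)\le\min\{1,\lambda/t\}$, and $I(t)=0$ for $t>n^2$. So the integral in Lemma 3.3 is at most $1+2\lambda\ln n$. Put $Y_i=\sum_{A\ni i}y_A$. Since $k_B\le n$ for all $B$, we have $P_i\le Y_ie^{-nY_i}\le1/n$. This proves (a).

(b) Put $\theta=(n/a)^{1/(1+\gamma)}$ and take

$$\theta_A=\theta\,k_A^{3/2}.$$

A list of length one has no edge, and $m^\gamma\le2(m-1)^\gamma$ for $m\ge2$. Hence $W_t\le2a\sum_vk_v^2(N_t-1)^\gamma$. The Mecke formula and Jensen's inequality give

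$$\mathbb E\,W_t\le2a\,(\mathbb E\,Q_t)\,\mathbb E[N_t^\gamma]\le2at\,(\mathbb E\,N_t)^\gamma .$$

Every scenario alive at time $t$ has $k_A\ge\max\{1,(t/\theta)^{2/3}\}$. Therefore, by (2),

$$\mathbb E\,N_t=t\sum_{A\text{ alive}}\frac{k_Ay_A}{k_A^2}\le\min\{t,\ \theta(\theta/t)^{1/3}\}.$$

It follows that

$$\int_0^\infty I(t)\,dt\le2a\int_0^\theta t^\gamma\,\frac{dt}t+2a\theta^\gamma\int_\theta^\infty\Big(\frac\theta t\Big)^{\gamma/3}\frac{dt}t=\frac8\gamma\,a\theta^\gamma .$$

To bound $P_i$, divide the scenarios containing $i$ into classes, class $\ell\ge0$ consisting of those with $2^\ell\le k_A<2^{\ell+1}$. For $A$ and $B$ in class $\ell$,

$$\min\{\theta_A,\theta_B\}/k_B\ge\theta\,2^{\ell/2-1}.$$

Let $Y$ be the sum of $y_A$ over class $\ell$. Keeping only this class in the exponent, we see that it contributes at most

$$Y\exp(-\theta\,2^{\ell/2-1}Y)\le\frac{2^{1-\ell/2}}{e\theta}$$

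to $P_i$. Summing over $\ell$ gives $P_i\le3/\theta$. Lemma 3.3 now yields $c^*\le(8/\gamma)a\theta^\gamma+3n/\theta$. Both $a\theta^\gamma$ and $n/\theta$ equal $(an^\gamma)^{1/(1+\gamma)}$. □

For families with very many scenarios we use the bound of Konrad and Rosén [11]. Its short proof is included.

**Lemma 3.5.** *For every $G$ and $\mathcal F$, $r(G,\mathcal F)\le1+\sqrt n$.*

**Proof.** Choose $X$ to minimize $\sum_j\deg_X(j)^2$. Suppose a worker has $h\ge1$ jobs of a scenario $A$. These jobs have at least $h/k_A$ neighbors. Each neighbor has load at least $h-1$, since otherwise moving one job would decrease the sum of squares. Thus $h(h-1)\le nk_A$, and $h\le1+\sqrt{nk_A}\le(1+\sqrt n)k_A$. □

Let $\mathcal C$ be a nonempty class of families closed under blow-ups. Let $\rho_{\mathcal C}(n)$ be the largest $r(G,\mathcal F)$ over all $\mathcal F\in\mathcal C$ with at most $n$ jobs and all graphs $G$ on these jobs. Let $\lambda_{\mathcal C}(m)$ be the largest $\lambda(D(L))$ over all lists $L$ of $m$ scenarios from a family in $\mathcal C$.

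**Corollary 3.6.** *For every such class $\mathcal C$ the following hold, with implied constants depending on $\mathcal C$.*

(a) *If $\lambda_{\mathcal C}$ is bounded, then $\rho_{\mathcal C}(n)=O(\log n)$.*

(b) *If $\lambda_{\mathcal C}$ is unbounded, then $\rho_{\mathcal C}(n)\ge\lfloor n^{1/3}\rfloor/2$ for all $n$.*

(c) *If $\lambda_{\mathcal C}(m)=\Theta(m^\gamma)$ with $0<\gamma\le1$, then $\rho_{\mathcal C}(n)=\Theta(n^{\gamma/(1+\gamma)})$.*

**Proof.** Suppose a family shatters a set of $\binom m2$ jobs, that is, its scenarios cut out every subset of that set. Label these jobs by the pairs from $\{1,\dots,m\}$, and choose $A_v$ to contain exactly those whose label contains $v$. The overlap graph is then complete, with spectral radius $m-1$.

Consequently, if $\lambda_{\mathcal C}(m)<m-1$ for some $m\ge2$, no family in $\mathcal C$ shatters $\binom m2$ jobs. Sauer's lemma [15] then gives $|\mathcal F|\le(n+1)^{\binom m2}$. So $\log|\mathcal F|=O(\log n)$ in case (a), and also in case (c) when $\gamma<1$. The upper bounds in these cases follow from Lemma 3.2 and Theorem 3.4. For $\gamma=1$ the upper bound is Lemma 3.5.

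In case (b) the degrees of the overlap graphs are unbounded. So for every $h$ one of them contains a star with $h^2$ leaves. Apply Lemma 3.1(a) with $f=h$ at the center and $f=1$ at the leaves. This gives $h^3$ jobs and ratio at least $h/2$.

For the lower bound in (c), suppose $\lambda_{\mathcal C}(m)\le am^\gamma$ for all $m$, and take $m=\lfloor(n/(2a))^{1/(1+\gamma)}\rfloor$ with $n$ large. Lemma 3.1(b) gives at most $2m\lambda_{\mathcal C}(m)\le n$ jobs and ratio at least $\lambda_{\mathcal C}(m)/8=\Omega(n^{\gamma/(1+\gamma)})$. □

The logarithm in (a) cannot be removed, as is seen by unfolding the adversary of [2]. Let the workers be the leaves of a complete binary tree of height $h$. At each node of height $s\ge1$, place $2^{s-1}$ jobs adjacent to the leaves below it. A scenario consists of the jobs on a path from the root to a leaf. It has $\beta=1$, since the jobs at each node of the path can use the subtree that the path avoids. There are $h2^{h-1}$ jobs, so some worker receives at least $h/2$ of them, all from one scenario.

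In this family and its blow-ups, every overlap graph has maximum degree at most one. Indeed, the sets of list entries containing the various jobs of one path are nested. Chains also have overlap graphs of maximum degree one. Thus both constant and logarithmic growth occur in case (a), and the spectral radius does not distinguish between them.

## 4. The threshold β-assignment problems

The families of $d$-threshold problems are closed under blow-ups, since a copy of a job may be given the attributes of its original. The following count is related to Schnyder's theorem on planar graphs and three linear orders [16].

**Lemma 4.1.** *For $d\le3$, the overlap graph of $m$ scenarios of a $d$-threshold problem has at most $3m$ edges.*

**Proof.** By adding constant attributes, assume that $d=3$. Let $p_v\in\mathbb R^3$ be the threshold vector of entry $v$. For each coordinate, order the entries by increasing threshold, breaking ties arbitrarily.

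Consider an edge $vw$ with witness $i$. One end, say $v$, precedes the other in at least two of the orders, say the first two. Let $w'\ne w$ be any entry that follows $v$ in both of these orders. Job $i$ meets the first two thresholds of $w'$ but is not in $A_{w'}$. Hence

$$p_{w',3}<a_{i,3}\le p_{w,3}.$$

So $w$ is last in the third order among the entries that follow $v$ in the first two. The edge is therefore determined by $v$ and a pair of orders. □

**Theorem 4.2.** *The worst ratios of the threshold problems satisfy the following.*

(a) *$\rho_1(n)<e$ for all $n$, and $\rho_1(n)\to e$.*

(b) *$\lfloor n^{1/3}\rfloor/2\le\rho_2(n)\le\rho_3(n)=O(n^{1/3})$.*

(c) *$\lfloor n^{1/2}\rfloor/2\le\rho_d(n)\le1+n^{1/2}$ for all $d\ge4$.*

**Proof.** Note that $\rho_d(n)$ is nondecreasing in both $d$ and $n$. Part (a) follows from Theorems 2.1 and 2.2.

For $d=3$, Lemma 4.1 gives $\lambda(D(L))\le\sqrt{6m}$ for every list of length $m$. Theorem 3.4(b), with $a=\sqrt6$ and $\gamma=1/2$, gives $c^*\le19(6n)^{1/3}$. There are at most $n^3$ scenarios, so Lemma 3.2 proves the upper bound in (b).

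For the lower bound in (b), take $h^2$ jobs with attributes $(s,-s)$, $1\le s\le h^2$. The whole set and all singletons are scenarios, and their overlap graph is a star with $h^2$ leaves. Lemma 3.1(a), with $f=h$ at the center and $f=1$ at the leaves, gives $\rho_2(h^3)\ge h/2$.

For (c), take $h^2$ jobs with attributes $(s,-s,t,-t)$, $1\le s,t\le h$. The rows and columns of this array are scenarios, and their overlap graph is $K_{h,h}$. Lemma 3.1(a) with $f=1$ gives $\rho_4(h^2)\ge h/2$. The upper bound is Lemma 3.5. □

The intervals of an ordered set of jobs are the scenarios of a 2-threshold problem. Moreover, the lower bound in (b) uses only intervals when the copies of each job are placed consecutively. This gives the following contrast.

**Corollary 4.3.** *For $n$ jobs in a given order, the worst ratio over all graphs tends to $e$ when the scenarios are the initial segments, and is $\Theta(n^{1/3})$ when they are all intervals of consecutive jobs.*
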